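# Learning sparse polynomials by sorting on random coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellerstein and Servedio showed that $s$-sparse polynomial threshold functions and $s$-sparse $GF_2$ polynomials over $\{0,1\}^n$ are PAC learnable in time $2^{O((n\log s)^{1/2}\log n)}$. We give a short proof of both results, and of the $O((n\log s)^{1/2})$ degree bound behind the first. Their passage through decision trees of low rank is replaced by a single union bound. If any nonempty set of points is sorted by $d=\lceil (n\ln s)^{1/2}\rceil$ random coordinates, then with positive probability a given $s$-sparse polynomial agrees with a polynomial of degree at most $d$ on the points tied for first place.

## 1 Introduction

Polynomials of low degree can be learned from random examples because they have few possible monomials: one treats the coefficients as unknowns and solves a linear system or a linear program. A *sparse* polynomial has few monomials too, but they may be any of the $2^n$ candidates, and the learner does not know which.

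Hellerstein and Servedio [11] gave the first subexponential-time algorithms for sparse polynomial threshold functions and sparse $GF_2$ polynomials in Valiant's Probably Approximately Correct (PAC) model [16]. Their proof has three stages.

1. Represent the target by a decision tree with low-degree polynomials at its leaves, and bound the rank of the tree. This adapts a lemma of Klivans and Servedio [13], which builds on work of Bshouty [6].
2. Convert the tree into a decision list with short tests, using a theorem of Blum [3].
3. Turn the list into a low-degree polynomial threshold function, or learn it greedily.

In this paper we replace the first two stages with one lemma, proved from scratch in Section 2.2. Its proof makes $d$ independent uniform choices without looking at the polynomial. Table 1 compares the two arguments.

| | **Proof in [11], with the results it cites** | **This paper** |
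|---|---|---|
| Object constructed | a decision tree | one subcube |
| Choice of variables | most frequent in the long monomials, recomputed at each node | independent and uniform |
| Analysis | two-parameter recurrence for the rank | union bound |
| Source of short tests | Blum's theorem | only $d$ variables are chosen |

Table 1: The structural part of the two proofs.

In Section 3 we deduce a degree bound from the lemma, and with it the first theorem of [11]:

**Theorem 1.** *There is a PAC learning algorithm for $s$-sparse polynomial threshold functions over $\{0,1\}^n$ with running time $2^{O((n\log s)^{1/2}\log n)}$.*

No assumption is made on the degree of the target or on the size of its coefficients. In Section 4 we apply the lemma directly to the sample and obtain the second theorem of [11]:

**Theorem 2.** *There is a PAC learning algorithm for $s$-sparse $GF_2$ polynomials over $\{0,1\}^n$ with running time $2^{O((n\log s)^{1/2}\log n)}$.*

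Both deductions use the familiar ideas of stage 3, and we write them out in full. The only outside results we need are the standard ones in Section 2.1, none of which concerns sparsity. Section 4.2 discusses the closest earlier arguments.

## 2 Distribution-Independent Learning

### 2.1 The learning model

A learner receives examples $(x,f(x))$, where $f$ is an unknown member of a known class and the points $x$ are drawn independently from an unknown distribution $\mathcal D$ on $\{0,1\}^n$. It *PAC learns* the class if, for all $f$, $\mathcal D$, $\epsilon$ and $\delta$, with probability at least $1-\delta$ it outputs a hypothesis $h$ whose error $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]$ is at most $\epsilon$. The hypothesis may have any form that can be evaluated within the time bound. As in [11], stated running times omit a factor polynomial in $1/\epsilon$ and $\log(1/\delta)$.

Since $x_i^2=x_i$ on the cube, we take all polynomials to be multilinear. A polynomial is *$s$-sparse* if it has at most $s$ monomials. A real polynomial $p$ defines the *polynomial threshold function* (PTF) that equals $1$ where $p\ge0$ and $-1$ elsewhere. A PTF is $s$-sparse, or has degree at most $k$, if some polynomial defining it has that property.

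To learn, it suffices to find a hypothesis from a small class that is *consistent* with a sample, meaning correct on all of its examples.

**Fact 3** (Occam's razor [4])**.** *Let $H$ be a finite class, and draw $m\ge\frac1\epsilon\ln\frac{|H|}{\delta}$ examples of any target. With probability at least $1-\delta$, every member of $H$ consistent with them has error at most $\epsilon$.*

Indeed, a hypothesis with larger error is consistent with probability at most $(1-\epsilon)^m\le\delta/|H|$. For low-degree polynomials, consistent hypotheses are easy to find (see [5] for the linear programming approach).

**Fact 4.** *Let $N=(2n)^k$. On $\{0,1\}^n$ there are $2^{O(N^2)}$ PTFs of degree at most $k$, and at most $2^N$ polynomials over $GF_2$ of degree at most $k$. For either class, given $m$ labeled examples, one can find a consistent member or report that none exists in time $\mathrm{poly}(m,N)$.*

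To see this, note that there are at most $N$ monomials of degree at most $k$, and let $q$ be a linear combination of them with unknown coefficients. Over $GF_2$ each example is a linear equation, so Gaussian elimination applies. For PTFs we may, by scaling, require $q(x)\ge0$ on positive examples and $q(x)\le-1$ on negative ones. This linear program is solvable in polynomial time [12]. The count of PTFs holds because there are $2^{O(N^2)}$ linear threshold functions of $N$ Boolean variables [14].

### 2.2 The main technique: sorting on random coordinates

Throughout, $n,s\ge2$ and
$$d=\left\lceil\sqrt{n\ln s}\,\right\rceil .$$
A *$d$-term* is a product of $d$ literals, each of the form $x_i$ or $1-x_i$, with repetitions allowed.

**Lemma 5.** *Let $p$ be an $s$-sparse polynomial over any field, and let $X\subseteq\{0,1\}^n$ be nonempty. There are a $d$-term $T$ and a polynomial $q$ of degree at most $d$ such that $Y=\{x\in X: T(x)=1\}$ is nonempty and $p=q$ on $Y$.*

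**Proof of Lemma 5.** Put $X_0=X$. For $j=1,\dots,d$, pick one of the $n$ variables uniformly and independently, and let $X_j$ consist of the points of $X_{j-1}$ at which it is smallest. Then $X_d$ is nonempty and is cut out of $X$ by a $d$-term.

Call a monomial *hard* on a set if no polynomial of degree at most $d$ agrees with it there. A monomial that is not hard stays so as the set shrinks. If $M$ is hard on $X_{j-1}$, then at least $d+1$ of its variables take the value $0$ somewhere on $X_{j-1}$, because its other variables can be deleted without changing its values there. Picking any of these variables at step $j$ makes $M$ identically zero on $X_j$. So, whatever the earlier picks were, $M$ remains hard with probability at most $1-(d+1)/n\le e^{-(d+1)/n}$. Hence every monomial $M$ satisfies
$$\Pr[M\text{ is hard on }X_d]\le e^{-d(d+1)/n}<1/s .$$
By the union bound, for some outcome no monomial of $p$ is hard on $Y=X_d$. Replace each monomial by a polynomial of degree at most $d$ that agrees with it on $Y$. The result is $q$. ■

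## 3 Learning sparse threshold functions via low-degree representations

Hellerstein and Servedio derive Theorem 1 from an $O(\sqrt{n\log s})$ degree bound [11, Theorem 10]. We recover that bound with an explicit constant. The device of letting one summand outweigh the rest is the usual way to write a decision list as a threshold function, as in [13].

**Theorem 6.** *Every $s$-sparse PTF over $\{0,1\}^n$ has degree at most $2d=2\lceil\sqrt{n\ln s}\,\rceil$.*

Theorem 1 follows from this by Facts 3 and 4, taking $H$ to be the PTFs of degree at most $2d$. The running time is polynomial in $(2n)^{2d}=2^{O((n\log s)^{1/2}\log n)}$.

**Proof of Theorem 6.** Let $f$ be defined by the $s$-sparse polynomial $p$, and fix $\eta>0$ so small that $f\cdot(p+\eta)>0$ on the cube. We show by induction on $|X|$ that for every $X\subseteq\{0,1\}^n$, some polynomial $r$ of degree at most $2d$ satisfies $f\cdot r>0$ on $X$. The case $X=\{0,1\}^n$ is the theorem.

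If $X$ is empty, take $r=0$. Otherwise take $T,q,Y$ from Lemma 5, let $r'$ be the polynomial given by induction for $X\setminus Y$, and put
$$r=r'+K\cdot T\cdot(q+\eta).$$
This has degree at most $2d$. On $X\setminus Y$ it equals $r'$. On the finite set $Y$ it equals $r'+K(p+\eta)$, which has the sign of $f$ once the constant $K$ is large enough. ■

## 4 The $GF_2$ case: generalized decision lists

### 4.1 Learning sparse $GF_2$ polynomials

Here the labels are $0$ and $1$. Our hypotheses are lists $(T_1,q_1),\dots,(T_\ell,q_\ell)$, where each $T_j$ is a $d$-term and each $q_j$ is a $GF_2$ polynomial of degree at most $d$. On input $x$, such a list returns $q_j(x)$ for the least $j$ with $T_j(x)=1$, and returns $0$ if there is no such $j$.

The algorithm is Rivest's greedy procedure [15], as extended by Bshouty, Tamon and Wilson [7] and by Hellerstein and Servedio [11]. Lemma 5 says directly that this procedure cannot get stuck, so there is no need to represent the target as a list first.

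**Proof of Theorem 2.** Let $N=(2n)^d$, which bounds the number of $d$-terms. Given $m$ examples labeled by an $s$-sparse polynomial $p$, let $X$ be the set of their points. Start with the empty list, and repeat the following while $X$ is nonempty.

1. Trying all $d$-terms and using Fact 4, find a $d$-term $T$ and a polynomial $q$ of degree at most $d$ such that $Y=\{x\in X:T(x)=1\}$ is nonempty and $q$ matches the labels on $Y$.
2. Append $(T,q)$ to the list and delete $Y$ from $X$.

By Lemma 5, step 1 always succeeds. No remaining point satisfies a term that has already been used, so there are at most $N$ rounds and the total time is $\mathrm{poly}(m,N)$. Each example is deleted by the first pair whose term it satisfies, and that pair labels it correctly. The final list is therefore consistent with the sample.

The class $H$ of lists of length at most $N$ has at most $(N2^N+1)^N$ members, so $\ln|H|=O(N^2)$. By Fact 3 it suffices to take $m=O((N^2+\ln(1/\delta))/\epsilon)$. Since $N=2^{O((n\log s)^{1/2}\log n)}$, the theorem follows. ■

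Neither of the two algorithms needs to know $s$. One can try $d=1,2,\dots$ in turn, each time with a fresh sample and confidence parameter $\delta/2^d$, and stop at the first consistent hypothesis. This happens no later than $d=\lceil\sqrt{n\ln s}\,\rceil$, and by Fact 3 the total failure probability is at most $\delta$.

### 4.2 The role of restrictions in previous results

The decomposition used in [6, 13, 11] branches on a variable that occurs in many long terms. One value of the variable destroys a fixed fraction of those terms, while the other may only reduce the number of variables. The analysis must follow both kinds of progress. The same two-branch induction underlies the size–degree and size–width trade-offs of proof complexity, which originate with Clegg, Edmonds and Impagliazzo [9]; see also [2, 1]. Lemma 5 needs no second branch. Hardness is measured on the current set of points, so a hard monomial always has more than $d$ variables that can actually be set to $0$.

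The closest earlier statement we know is the *seed lemma* of Hellerstein, Kletenik, Sellie and Servedio [10]. It concerns a sample that has a positive example and is consistent with an $s$-term DNF. It provides a term of length $O(\sqrt{n\log s})$, satisfied by a positive example, such that the examples satisfying the term are consistent with a single conjunction. The idea of finding one good subcube for an arbitrary set of examples thus appears there, with the subcube built greedily from the formula.

Killing long monomials by a random restriction and a union bound is classical. Chattopadhyay, Dahiya and Lovett [8] use an adaptive form of it to compare exact and approximate sparsity. Our contribution is the rule of minimizing $d$ uniformly random coordinates over an arbitrary set, together with the observation that this rule alone supplies the structure needed for Theorems 1, 2 and 6.
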